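\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cut}{cut}
\allowdisplaybreaks

\title{Measuring the Gap between Empirical Welfare Maximization and Linear Plug-in Policies for Every Policy Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
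\maketitle

\begin{abstract}
A plug-in policy treats an individual when the estimated conditional average treatment effect (CATE) is nonnegative. Many CATE estimators are linear in the outcomes, including series, ridge, kernel, spline, and nearest-neighbor estimators. We determine, up to logarithmic factors, the smallest worst-case regret that any such estimator can deliver, for every totally bounded policy class and every covariate distribution. It is the nonparametric rate for local averaging of a Lipschitz function, in the least favorable metric that the policy class induces on the covariates. A randomized stratification attains this rate, and the lower bound holds even when the class contains the first-best policy. When the covariate distribution is unrestricted, the rate is $n^{-1/(\alpha+2)+o(1)}$ if $m$ policies can cut the covariate space into about $m^\alpha$ cells. Hence empirical welfare maximization (EWM) is polynomially faster than every linear plug-in policy on every infinite VC class. For linear eligibility rules and trees with $d$ covariates and a CATE of H\"older smoothness $\beta\le1$, the exact rate is $n^{-(\beta+1)/(2\beta+2+d)}$, and no finite smoothness restores the root-$n$ rate. Finally, series regression needs exponentially many regressors, however they are chosen, to compete with $d$ single-covariate rules at a small constant accuracy.
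\end{abstract}

\section{Introduction}
Treatment rules are usually learned in one of two ways. Empirical welfare maximization (EWM) searches a policy class $\Pi$ for the rule with the highest estimated welfare \citep{KT18,AW21}. The plug-in approach estimates the conditional average treatment effect (CATE) and thresholds the estimate \citep{Manski04,HP09}. EWM has regret of order $\sqrt{V/n}$ on a class of VC dimension $V$, with no model for the CATE, but it is often hard to compute. A plug-in policy often has a closed form.

\citet{Kato25} shows that EWM is least squares regression over the class $\{2\pi-1:\pi\in\Pi\}$, argues that the two approaches therefore have common guarantees, and expects the remaining theoretical differences to narrow. In that equivalence the regression model is the policy class itself, so the fit is as nonlinear in the outcomes as EWM is. Many regressions used for plug-in policies are instead \emph{linear smoothers}: the fitted value is a weighted sum of outcomes, with weights determined by the covariates and treatments. We ask whether some linear smoother, designed with full knowledge of $\Pi$, inherits the guarantee of EWM, and if not, how much it must lose.

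Earlier lower bounds do not answer this question. Linear estimators are known to be suboptimal for estimating functions with jumps or inhomogeneous smoothness \citep{KorT93,DJ98,HS20}. However, a poor estimate can have the correct sign. Lower bounds on the number of features needed to represent a class by signs \citep{BES02,KMS20} give no obstruction for linear eligibility rules, which need only $d+1$ features. The minimax theory of plug-in classifiers \citep{Yang99,AT07} is organized by the complexity of the regression function, rather than by a benchmark class of rules. \citet{KST21} identify the surrogate losses that remain consistent when the policy is constrained to $\Pi$. Here the learned policy may leave $\Pi$, and consistency is available, so the issue is the rate.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Characterization.} For each policy class and covariate distribution, we give a formula for the minimax regret of linear plug-in policies, accurate to a factor $\log^3 n$ (Theorem~\ref{thm:main}). A randomized version of the conditional empirical success rule of \citet{Manski04} attains it. A nearly logarithmic factor cannot be avoided in this formula (Proposition~\ref{prop:log}).
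\item \textbf{Separation.} If the covariate distribution is unrestricted, the regret is governed by the \emph{dual} shatter function of $\Pi$, whose growth enters the exponent of $n$ (Theorem~\ref{thm:free}). Linear plug-in policies attain the root-$n$ rate if and only if $\Pi$ is finite.
\item \textbf{Exact rates.} For linear eligibility rules and trees, we obtain matching bounds with no logarithmic factors when the CATE has H\"older smoothness $\beta\in[0,1]$. The lower bound holds for all $\beta$ (Theorem~\ref{thm:holder}).
\item \textbf{Many covariates.} For series regression, we prove an exponential lower bound on the number of regressors at constant accuracy (Theorem~\ref{thm:series}).
\end{enumerate}

The lower bound rests on the following observation. A linear smoother with small regret can carry almost no weight across the boundary of any single policy. By linearity, it then carries little weight across the boundaries of many policies at once. It must therefore average within the small cells of their common refinement, and so it has a large variance.

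\section{Setup}
Our setting is that of \citet{KT18} and \citet{Kato25}.

\paragraph{Observations.}
The data $(Y_i,D_i,X_i)$, $i=1,\dots,n$, are i.i.d., with $n\ge2$. The covariate $X_i\in\calX$ has distribution $P$, and $D_i\in\{0,1\}$ is the treatment.

\paragraph{Potential outcomes.}
We have $Y_i=D_iY_{1,i}+(1-D_i)Y_{0,i}$. The potential outcomes lie in $[-1,1]$ and are independent of $D_i$ given $X_i$. The CATE is $\tau(x)=E[Y_{1,i}-Y_{0,i}\mid X_i=x]$. An \emph{outcome law} is a conditional distribution of the potential outcomes given the covariate.

\paragraph{Policy.}
The benchmark $\Pi$ is a class of measurable maps $\pi:\calX\to\{0,1\}$. We assume throughout that it contains the constant policies $0$ and $1$. The \emph{sides} of $\pi$ are the sets $\{\pi=0\}$ and $\{\pi=1\}$. The \emph{atoms} of $\pi_1,\dots,\pi_m$ are the nonempty level sets of $x\mapsto(\pi_1(x),\dots,\pi_m(x))$.

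\paragraph{Welfare and regret.}
Up to a constant that does not depend on the policy, welfare is $W(\pi)=\int\tau\pi\,dP$. The regret of a learned policy $\widehat\pi$ is
\[
\mathrm{Regret}(\widehat\pi)=\sup_{\pi\in\Pi}W(\pi)-E[W(\widehat\pi)].
\]
We do not require $\widehat\pi\in\Pi$.

\subsection*{Notation and assumptions}
The propensity score $e(x)$ is known and lies in $[\kappa,1-\kappa]$ for some $\kappa\in(0,1/2]$. The pseudo-outcome
\[
\Gamma_i=\frac{Y_iD_i}{e(X_i)}-\frac{Y_i(1-D_i)}{1-e(X_i)}
\]
satisfies $E[\Gamma_i\mid X_i]=\tau(X_i)$ and $|\Gamma_i|\le1/\kappa$. We assume that the set of treatment patterns that $\Pi$ induces on $(x_1,\dots,x_k)$ is a measurable function of these points. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

\section{Recap of EWM and plug-in approaches}
\subsection{EWM policy}
The EWM policy maximizes $\sum_i\Gamma_i\pi(X_i)$ over $\Pi$. If $\Pi$ has VC dimension $V$, its regret is at most $C\kappa^{-1}\sqrt{V/n}$ for every $P$ and every outcome law \citep[Theorem~2.1]{KT18}. We use this fact only for comparison.

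\subsection{Plug-in policy}
A \emph{linear plug-in policy} has the form
\begin{equation}\label{eq:linear}
\widehat\pi(x)=\one\{\widehat\tau(x)\ge0\},\qquad
\widehat\tau(x)=b(x)+\sum_{i=1}^n w_i(x)Y_i .
\end{equation}
Here $b(x)$ and $w_i(x)$ are arbitrary measurable functions of $x$, of the design $(X_j,D_j)_{j\le n}$, and of an independent random seed. The weights may be negative and need not be local or normalized.

This definition covers least squares on any linear space of regressors, applied either to $\Gamma_i$ or to each treatment arm. It covers ridge and kernel ridge regression, splines, local polynomials, nearest neighbors, and forests whose splits do not use outcomes. It also covers doubly robust learners whose outcome regressions and final stage are of these types. A random intercept turns \eqref{eq:linear} into a $[0,1]$-valued policy whose treatment probability is a distribution function applied to the estimate. Tuning parameters may depend on $n$, $\Pi$, $e$, and the design, but not on the outcomes.

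Allowing the rule to depend on $P$ as well, define
\[
R_n(\Pi,P)=\inf_{\widehat\pi\text{ of the form \eqref{eq:linear}}}\ \sup_{\text{outcome laws}}\mathrm{Regret}(\widehat\pi).
\]
Call $\tau$ \emph{admissible} if $|\tau|\le1$ and $(2\pi-1)\tau\ge0$ for some $\pi\in\Pi$. In that case $\Pi$ contains a first-best policy. Let $R_n^{\mathrm{FB}}(\Pi,P)$ be the same minimax value, with the supremum restricted to outcome laws with admissible $\tau$.

\section{Minimax regret of linear plug-in policies}
Let $\mu$ be a finitely supported distribution on $\Pi$. It defines a pseudometric on covariates and the corresponding balls:
\[
\rho_\mu(x,x')=\mu\{\pi:\pi(x)\ne\pi(x')\},\qquad
B_\mu(x,r)=\{x':\rho_\mu(x,x')\le r\}.
\]
Define
\[
r_\mu(x)=\min\bigl\{r\in(0,1]:nr^2P(B_\mu(x,r))\ge1\bigr\},\qquad
\calC_n(\Pi,P)=\sup_\mu\int r_\mu\,dP .
\]
The minimum exists by right continuity, and $r_\mu\ge n^{-1/2}$. If we average a noisy $1$-Lipschitz function over $B_\mu(x,r)$, the bias is at most $r$ and the standard error is about $(nP(B_\mu(x,r)))^{-1/2}$. The radius $r_\mu(x)$ balances the two. Such radii describe local rates in regression with a nonuniform design \citep{Gaiffas05}.

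\begin{theorem}\label{thm:main}
If $\Pi$ is totally bounded in $L^1(P)$, then
\[
\frac{c\,\calC_n(\Pi,P)}{\log^3n}\le R_n^{\mathrm{FB}}(\Pi,P)\le R_n(\Pi,P)\le\frac5\kappa\,\calC_n(\Pi,P).
\]
The lower bound does not require total boundedness. The upper bound is attained by drawing a partition of $\calX$ independently of the data and treating the cells in which the pseudo-outcomes have a nonnegative sum.
\end{theorem}

Every VC class is totally bounded under every $P$. The middle inequality is immediate, and we prove the other two in turn.

\subsection{Upper bound}
For a finite partition $\calA$, put
\[
\cut(\pi,\calA)=\sum_{A\in\calA}\min_{v\in\{0,1\}}P(A\cap\{\pi=v\}),\qquad
L(\pi,\calA)=\cut(\pi,\calA)+\sum_{A\in\calA}\sqrt{P(A)/n}.
\]
The next lemma uses the greedy selection of \citet{MP03}. Passing from a weighting of the policies to a structure that suits all of them follows the approach of \citet{CW89} to low crossing numbers.

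\begin{lemma}\label{lem:partition}
If $\Pi$ is totally bounded in $L^1(P)$, there is a random finite partition $\calA$ such that $E[L(\pi,\calA)]\le5\,\calC_n(\Pi,P)$ for all $\pi\in\Pi$.
\end{lemma}

\begin{proof}
Fix $\mu$ and drop it from the notation. After identifying points at distance zero, $\calX$ is finite. Visit its points in nondecreasing order of $r(x)$. Accept $x$ as a center if $\rho(x,z)>2r(x)$ for every center $z$ accepted earlier. The balls $B(z,r(z))$ around the centers are disjoint. Every $x$ has a center $z'$ with $\rho(x,z')\le2r(x)$ and $r(z')\le r(x)$.

Assign each point of $B(z,r(z))$ to $z$, and each remaining point $x$ to such a center $z'$. Writing $z(x)$ for the assigned center, we claim that
\begin{equation}\label{eq:center}
\rho(x,z(x))\le2r(x),\qquad r(z(x))\le2r(x).
\end{equation}
Only the case $x\in B(z,r(z))$ with $r(x)<r(z)$ needs an argument. There $z'$ was accepted before $z$, so $2r(z)<\rho(z,z')\le r(z)+2r(x)$. Hence $\rho(x,z)\le r(z)<2r(x)$.

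Let $\calA_\mu$ be the resulting partition. The cell $A$ of center $z$ contains $B(z,r(z))$, so $\sqrt{P(A)/n}\le P(A)r(z)$. Also, $\cut(\pi,\calA_\mu)\le P\{x:\pi(x)\ne\pi(z(x))\}$. By \eqref{eq:center},
\begin{equation}\label{eq:bayes}
\int L(\pi,\calA_\mu)\,d\mu(\pi)\le4\int r_\mu\,dP\le4\,\calC_n .
\end{equation}

Now take a finite $(\calC_n/2)$-net $\Pi'\subset\Pi$ in $L^1(P)$. The convex hull of the vectors $(L(\pi,\calA))_{\pi\in\Pi'}$ contains a vector whose coordinates are all below $4.5\,\calC_n$. Otherwise, a separating hyperplane would give a distribution $\mu$ on $\Pi'$ that violates \eqref{eq:bayes}. This convex combination defines the random partition. The bound extends to $\Pi$ because $\cut(\cdot,\calA)$ is $1$-Lipschitz in $L^1(P)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Condition on the partition. Let $\theta_A=\int_A\tau\,dP$ and $\widehat\theta_A=n^{-1}\sum_i\Gamma_i\one\{X_i\in A\}$. Treating $A$ when $\widehat\theta_A\ge0$ is a policy of the form \eqref{eq:linear}. Since $|\tau|\le2\le1/\kappa$,
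\[
W(\pi)\le\sum_A(\theta_A)_++\kappa^{-1}\cut(\pi,\calA).
\]
Moreover, $(\theta_A)_+-\theta_A\one\{\widehat\theta_A\ge0\}\le|\widehat\theta_A-\theta_A|$, whose expectation is at most $\kappa^{-1}\sqrt{P(A)/n}$. Thus $W(\pi)-E[W(\widehat\pi)]\le\kappa^{-1}E[L(\pi,\calA)]$, and Lemma~\ref{lem:partition} applies.
\end{proof}

\subsection{Lower bound}\label{sec:lower}
We use only outcome laws with $Y_{0,i}=0$ and with $Y_{1,i}\in\{-1,1\}$ of admissible conditional mean $\tau(X_i)$. Every function of a binary variable is affine. Our lower bounds therefore also hold when the terms $w_iY_i$ in \eqref{eq:linear} are replaced by arbitrary functions of the individual outcomes.

Fix a linear plug-in policy, and let $\calR$ be its largest regret over these laws. Let $X\sim P$ be a new individual. Let $\omega$ collect $X$, the design, and the seed. The distribution of $\omega$ does not depend on $\tau$. Write $b=b(X)$ and $w_i=w_i(X)$. Since control outcomes vanish, we may set $w_i=0$ when $D_i=0$. Put $s(f)=\sum_iw_if(X_i)$. Then
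\[
\widehat\tau(X)=b+s(\tau)+\xi,\qquad E[\xi\mid\omega]=0,\qquad E[\xi^2\mid\omega]\le\|w\|^2,
\]
where $\|w\|$ is the Euclidean norm. Let $p_\tau(\omega)$ be the conditional probability that $\widehat\pi(X)\ne\one\{\tau(X)\ge0\}$. For admissible $\tau$,
\begin{equation}\label{eq:regret}
E\bigl[|\tau(X)|\,p_\tau(\omega)\bigr]\le\calR .
\end{equation}
When $s(1)>0$, define the normalized smoother and its noise level by
\[
S(f)=\frac{s(f)}{s(1)},\qquad \eta=\frac{|b|+2\|w\|}{s(1)} .
\]
When $s(1)\le0$, set $S=0$ and $\eta=\infty$.

\paragraph{One policy.}
Small regret forces a low noise level and little weight across any one boundary.

\begin{lemma}\label{lem:tests}
\begin{enumerate}
\item[(a)] For $0<t\le1$, we have $\Pr(\eta>t)\le C\calR/t$. In particular, $\calR\ge c/\sqrt n$.
\item[(b)] Let $O$ be a side of a policy in $\Pi$, and let $a>0$. Suppose that $h:\calX\to[0,1-a]$ satisfies $h\ge a$ on $O$ and $h\le a$ outside $O$. Then
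\[
\Pr\bigl(h(X)=0,\ |S(h)|>2a\bigr)\le C\calR/a .
\]
\end{enumerate}
The proof uses \eqref{eq:regret} only for constant $\tau$, for $a+h$, and for one of $\pm(a-h)$.
\end{lemma}

\begin{proof}
(a) Suppose $\tau$ is a constant in $[-1/2,1/2]$, and condition on $\omega$. Then $\xi$ has variance at least $3\|w\|^2/4$ and fourth moment at most $C\|w\|^4$. H\"older's inequality gives $E\xi_+=E\xi_-=E|\xi|/2\ge c\|w\|$. By the Paley--Zygmund inequality, there is a universal $c_0\in(0,1/2]$ such that each of the events $\xi\ge c_0\|w\|$ and $\xi\le-c_0\|w\|$ has probability at least $c_0$.

Let $\delta=c_0t/2$, and consider the constants $\tau=\pm\delta$. If $p_\delta(\omega)+p_{-\delta}(\omega)<c_0$, then
\[
b+\delta s(1)-c_0\|w\|\ge0,\qquad b-\delta s(1)+c_0\|w\|<0 .
\]
These inequalities imply $s(1)>0$ and $|b|+c_0\|w\|\le\delta s(1)$, so $\eta\le t$. Hence \eqref{eq:regret} gives
\[
\Pr(\eta>t)\le c_0^{-1}E[p_\delta+p_{-\delta}]\le2\calR/(c_0\delta).
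\]
Since $s(1)\le\sqrt n\|w\|$, we always have $\eta\ge2/\sqrt n$. Taking $t=1/\sqrt n$ proves the second claim.

(b) The function $a+h$ is admissible because $1\in\Pi$. If $O=\{\pi=0\}$, then $a-h$ is admissible. If $O=\{\pi=1\}$, then $h-a$ is admissible.

Suppose $\eta\le a$ and $h(X)=0$. By Chebyshev's inequality, $|b+\xi|\le a\,s(1)$ with conditional probability at least $3/4$, under any of these CATEs. If $S(h)<-2a$, then $S(a+h)<-a$, whereas $(a+h)(X)=a$. So $p_{a+h}\ge3/4$. If $S(h)>2a$, then $S(a-h)<-a$, whereas $(a-h)(X)=a$. So the error probability is at least $3/4$ under each of $\pm(a-h)$. By \eqref{eq:regret},
\[
\tfrac34\,a\,\Pr\bigl(\eta\le a,\ h(X)=0,\ |S(h)|>2a\bigr)\le2\calR .
\]
Part (a) bounds the probability that $\eta>a$.
\end{proof}

\paragraph{Many policies.}
We now add boundaries one at a time. This is a hybrid argument in the sense of \citet{GM84}. The intermediate functions are not admissible, but consecutive ones differ only on one side of one policy.

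\begin{lemma}\label{lem:hybrid}
Let $\pi_1,\pi_2,\dots$ be a random sequence from a finite subset of $\Pi$, independent of $\omega$. Let $A_k$ be the atom of $\pi_1,\dots,\pi_k$ that contains $X$, and let $n_k=\#\{i:X_i\in A_k\}$. There are nonnegative functions $\ell_0(\omega),\ell_1(\omega),\dots$ with $E\ell_j\le C\calR\log n$ such that, for every $k\ge1$,
\begin{equation}\label{eq:hybrid}
\Pr(n_k\le4k^2\mid\omega)\le k\,\ell_0(\omega)+\sum_{j=1}^k\ell_j(\omega).
\end{equation}
\end{lemma}

\begin{proof}
Given the policies, let $\phi_j:\calX\to\{-1,1\}$ assign independent fair signs to the atoms of $\pi_1,\dots,\pi_j$. In particular, $\phi_0$ is a single random sign. Let $F(z)=\max\{-1,\min\{z,1\}\}$, and put
\[
u_j(\omega)=E\bigl[F\bigl(\phi_j(X)S(\phi_j)\bigr)\mid\omega\bigr].
\]

We can generate $\phi_j$ as $\phi^0(1-\pi_j)+\phi^1\pi_j$, where $\phi^0,\phi^1$ are conditionally independent copies of $\phi_{j-1}$ given the policies. For $v\in\{0,1\}$, the difference $\psi^v=\phi_j-\phi^v$ is bounded by $2$ and vanishes on $\{\pi_j=v\}$. Given $\omega$, the copy $\phi^{\pi_j(X)}$ has the distribution of $\phi_{j-1}$, and it agrees with $\phi_j$ at $X$. Therefore
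\begin{equation}\label{eq:step}
|u_j-u_{j-1}|\le\ell_j(\omega):=E\bigl[\min\{2,|S(\psi^{\pi_j(X)})|\}\mid\omega\bigr].
\end{equation}

Set $\ell_0=\min\{1,\eta\}$. If $\eta=\infty$, then \eqref{eq:hybrid} is trivial. Otherwise, $S(1)=1$ and $u_0=1$. Given $\omega$ and the policies, $\phi_k(X)S(\phi_k)$ is $S(\one_{A_k})$ plus a symmetric random variable. Since $F$ is odd and $1$-Lipschitz, and $|S(\one_{A_k})|\le\eta\sqrt{n_k}/2$,
\[
u_k\le E\bigl[\min\{1,|S(\one_{A_k})|\}\mid\omega\bigr]\le\Pr(n_k>4k^2\mid\omega)+k\,\ell_0 .
\]
Summing \eqref{eq:step} gives \eqref{eq:hybrid}.

It remains to bound the means. Condition on the policies and signs, which are independent of $\omega$. Fix $v$, let $O=\{\pi_j\ne v\}$, and put
\[
h_\pm=\tfrac38\one_O\pm\tfrac1{16}\psi^v .
\]
These functions lie in $[1/4,1/2]$ on $O$ and vanish outside $O$, and $\psi^v=8(h_+-h_-)$. For $0<t\le2$, Lemma~\ref{lem:tests}(b) with $a=t/32$ gives
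\[
\Pr\bigl(\pi_j(X)=v,\ |S(\psi^v)|>t\bigr)\le C\calR/t .
\]
Sum over $v$ and integrate over $t\in[n^{-1/2},2]$. Since $\calR\ge c/\sqrt n$,
\[
E\ell_j\le n^{-1/2}+C\calR\log n\le C\calR\log n .
\]
The bound for $\ell_0$ follows in the same way from Lemma~\ref{lem:tests}(a).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $\mu$, and draw $\pi_1,\pi_2,\dots$ independently from it. Then $E[n_k\mid X=x]=nq_k(x)$, where
\[
q_k(x)=\int(1-\rho_\mu(x,x'))^k\,dP(x').
\]
Let $k(x)$ be the least $k\ge1$ with $nq_k(x)\le k^2$. Clearly $k(x)\le n$.

Write $r=r_\mu(x)$. By minimality, $nP(B_\mu(x,r/2))<4/r^2$. Hence $nq_k(x)\le4/r^2+ne^{-kr/2}$. For $k=\lceil(2\log n+3)/r\rceil$, this is at most $5/r^2\le k^2$. Thus
\begin{equation}\label{eq:rk}
r_\mu(x)\le\frac{C\log n}{k(x)} .
\end{equation}

Apply \eqref{eq:hybrid} with $k=k(X)$, divide by $k(X)$, and take expectations. Markov's inequality gives $\Pr(n_{k(X)}\le4k(X)^2\mid X)\ge3/4$. Therefore
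\[
\frac34\,E\Bigl[\frac1{k(X)}\Bigr]\le E\ell_0+\sum_{j=1}^n\frac{E\ell_j}{j}\le C\calR\log^2n .
\]
Together with \eqref{eq:rk}, this gives $\int r_\mu\,dP\le C\calR\log^3n$. Both $\mu$ and the plug-in policy were arbitrary.
\end{proof}

\subsection{The logarithmic factor}
The factor $\log^3n$ in Theorem~\ref{thm:main} cannot be replaced by anything of smaller order than $\log n/\log\log n$.

\begin{proposition}\label{prop:log}
Let $P$ be uniform on $\{-1,1\}^d$, and let $\Pi$ consist of the constants and the $d$ rules $\one\{x_j=1\}$. For $n=\lfloor e^{d/8}\rfloor$ and large $d$,
\[
\calC_n(\Pi,P)\ge\frac14,\qquad R_n(\Pi,P)\le\frac{C\log\log n}{\kappa\log n}.
\]
\end{proposition}

\begin{proof}
Take $\mu$ uniform on the $d$ nonconstant rules. Hoeffding's inequality gives
\begin{equation}\label{eq:hamming}
P(B_\mu(x,1/4))\le e^{-d/8},
\end{equation}
so $r_\mu\ge1/4$.

For the second claim, let $U\in\{-1,1\}^d$ have independent coordinates equal to $-1$ with probability $q<1/2$. Put $f(x)=E[\tau(x\circ U)]$, where $\circ$ is the coordinatewise product. We estimate $f$ by the low-degree method of \citet{LMN93}. With $\chi_J(x)=\prod_{j\in J}x_j$, let
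\[
\widehat f(x)=\frac1n\sum_{i=1}^n\Gamma_i\sum_{|J|\le k}(1-2q)^{|J|}\chi_J(X_i)\chi_J(x).
\]
Choose $k=\lfloor cd\rfloor$ so that the inner sum has at most $e^{d/16}$ terms. By Parseval's identity,
\[
E\|\widehat f-f\|_{L^2(P)}\le2(1-2q)^k+\kappa^{-1}\sqrt{e^{d/16}/n}.
\]
The policy $\widehat\pi(x)=\one\{\widehat f(x\circ U)\ge0\}$ has the form \eqref{eq:linear}, and
\[
E[W(\widehat\pi)]=E\int f\,\one\{\widehat f\ge0\}\,dP\ge\int f_+\,dP-E\|\widehat f-f\|_{L^2(P)} .
\]
For $\pi\in\Pi$, we have $\int f_+\,dP\ge\int f\pi\,dP\ge W(\pi)-2q$. Take $q=C(\log d)/d$ with $C$ large.
\end{proof}

\section{Statistical implications}
\subsection{Unknown covariate distribution}
Let $R_n^*(\Pi)$ be the minimax regret of linear plug-in policies when $P$ is unknown and the supremum also runs over all $P$. Let $N(m)$ be the largest number of atoms of $m$ policies from $\Pi$. This is the dual shatter function of $\Pi$. Put
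\[
m_n=\min\{m\ge1:m^2N(m)\ge n\}.
\]

\begin{theorem}\label{thm:free}
For every policy class,
\[
\frac{c}{m_n\log n}\le R_n^*(\Pi)\le\frac{C\log n}{\kappa\,m_n}.
\]
The lower bound holds even when the CATE is admissible. In particular, if $N(m)=m^{\alpha+o(1)}$, then $R_n^*(\Pi)=n^{-1/(\alpha+2)+o(1)}$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $m=m_n$. Choose $\pi_1,\dots,\pi_m$ with $N(m)$ atoms, and let $P$ be uniform on one point from each atom. The expected number of sample points in the atom of $X$ is $n/N(m)\le m^2$. Taking expectations in \eqref{eq:hybrid} with $k=m$ gives $3/4\le Cm\calR\log n$.

\emph{A bound on the complexity.} We show that
\begin{equation}\label{eq:supC}
\sup_P\calC_n(\Pi,P)\le C(\log n)/m_n .
\end{equation}
We may assume $M:=m_n-1\ge1$. Fix $P$ and $\mu$, and use the notation of \eqref{eq:rk}. The event $k(X)\le k$ implies $nq_k(X)\le k^2$, and $q_k(X)=E[P(A_k)\mid X]$. For $k\le M$, the inequalities of Markov and Jensen give
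\[
\Pr(k(X)\le k)\le\frac{k^2}nE\Bigl[\frac1{P(A_k)}\Bigr]\le\frac{k^2N(k)}n\le\frac{k^2}{M^2}.
\]
Hence
\[
E\Bigl[\frac1{k(X)}\Bigr]=\sum_{k\ge1}\frac{\Pr(k(X)\le k)}{k(k+1)}\le\frac2M,
\]
and \eqref{eq:rk} proves \eqref{eq:supC}.

\emph{A policy that does not use $P$.} We use a leave-one-out argument in the style of \citet{HLW94}. Regard the new individual as unit $n+1$, and let $\widehat P$ be the empirical distribution of $X_1,\dots,X_{n+1}$. The class $\Pi$ induces finitely many treatment patterns on these units. Apply Lemma~\ref{lem:partition} to these patterns and the uniform distribution on the units. This gives a random partition $\calA$ of the units. We first permute the units at random, so that the construction treats them symmetrically.

Let $A$ be the cell containing unit $n+1$, and let $U$ be uniform on $[-1,1]$. Treat this unit if
\[
\sum_{i\in A,\ i\le n}\Gamma_i+\kappa^{-1}\sqrt{|A|}\,U\ge0 .
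\]
This policy has the form \eqref{eq:linear}.

For the analysis, give unit $n+1$ its own pseudo-outcome. For each cell $A$, put $T_A=\sum_{i\in A}\Gamma_i$ and $G_A(t)=\Pr(t+\kappa^{-1}\sqrt{|A|}\,U\ge0)$. By exchangeability, for each $\pi\in\Pi$,
\[
W(\pi)-E[W(\widehat\pi)]=\frac1{n+1}E\sum_{A\in\calA}\sum_{i\in A}\Gamma_i\bigl(\pi(X_i)-G_A(T_A-\Gamma_i)\bigr).
\]
In each cell,
\[
\sum_{i\in A}\Gamma_i\pi(X_i)\le(T_A)_++\kappa^{-1}\min_{v\in\{0,1\}}\#\{i\in A:\pi(X_i)=v\}.
\]
The function $G_A$ has Lipschitz constant $\kappa/(2\sqrt{|A|})$ and equals $\one\{t\ge0\}$ when $|t|\ge\kappa^{-1}\sqrt{|A|}$. Hence
\[
\sum_{i\in A}\Gamma_iG_A(T_A-\Gamma_i)\ge T_AG_A(T_A)-\frac{\sqrt{|A|}}{2\kappa}\ge(T_A)_+-\frac{3\sqrt{|A|}}{2\kappa}.
\]
By Lemma~\ref{lem:partition}, the regret is at most $C\kappa^{-1}E[\calC_n(\Pi,\widehat P)]$. Now apply \eqref{eq:supC}.
\end{proof}

\begin{corollary}
If $\Pi$ is finite, then $R_n^*(\Pi)=O(n^{-1/2})$. If $\Pi$ is infinite, then $R_n^*(\Pi)\ge c\,n^{-1/3}/\log n$.
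\end{corollary}

\begin{proof}
For a finite class, stratify by its atoms. In an infinite class, given finitely many policies, some other policy splits one of their atoms. Thus $N(m)\ge m+1$ and $m_n\le\lceil n^{1/3}\rceil$.
\end{proof}

The gap can be much larger. Consider the rules $\one\{x_j\ge t\}$ on $\bbR^d$, each of which uses one covariate. Their VC dimension is $O(\log 2d)$, so EWM has regret $O(\sqrt{\log(2d)/n})$. On the other hand, $(\lfloor m/d\rfloor+1)^d\le N(m)\le(m+1)^d$. For fixed $d$, the best linear plug-in policy therefore has regret $n^{-1/(d+2)+o(1)}$. In particular, fitting an additive model does not remove the curse of dimensionality, even though the first-best policy depends on a single covariate.

\subsection{Smooth treatment effects}
The gap is not confined to discontinuous CATEs. Let $P$ be uniform on $[0,1]^d$. Let $\Pi$ be the class of single-covariate thresholds $\one\{x_j\ge t\}$, of linear eligibility rules $\one\{\gamma_0+\gamma^\top x\ge0\}$, or of decision trees of a fixed positive depth built from such thresholds. Let $\calH^\beta$ be the unit H\"older ball of order $\beta>0$, and let $\calH^0=\{\tau:|\tau|\le1\}$. Write $R_{n,\beta}$ for the minimax regret of linear plug-in policies over outcome laws with $\tau\in\calH^\beta$. In this subsection, constants may depend on $d$, $\beta$, $\kappa$, and the depth.

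\begin{theorem}\label{thm:holder}
For every $\beta\ge0$,
\[
R_{n,\beta}\ge c\,n^{-(\beta+1)/(2\beta+2+d)},
\]
even when the CATE is admissible. For $0\le\beta\le1$, the matching upper bound holds up to a constant.
\end{theorem}

Thus, for $\beta\le1$, competing with $\Pi$ improves the usual nonparametric rate by exactly one order of smoothness. For no finite $\beta$ does a linear plug-in policy reach the root-$n$ rate of EWM.

\begin{proof}
\emph{Upper bound.} Stratify by the grid of $m^d$ equal cubes. A policy $\pi\in\Pi$ is nonconstant on at most $Cm^{d-1}$ of them. If $\pi$ is constant on a cube $A$, or $\tau$ does not change sign on it, then $\int_A\tau\pi\,dP\le(\int_A\tau\,dP)_+$. On every other cube, $|\tau|\le Cm^{-\beta}$. As in the proof of Theorem~\ref{thm:main}, the regret is at most $C(m^{-\beta-1}+\sqrt{m^d/n})$. Take $m=\lceil n^{1/(2\beta+2+d)}\rceil$.

\emph{Lower bound.} Keep this $m$. Use the notation of Section~\ref{sec:lower}, with $\calR$ now the largest regret over admissible $\tau\in\calH^\beta$. We repeat the hybrid argument with smooth functions, adding one coordinate at a time.

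Let $z_l=(l-1/2)/m$ for $l=1,\dots,m$. Take a smooth partition of unity $\zeta_1,\dots,\zeta_m\ge0$ on $[0,1]$ such that $\zeta_l=1$ within distance $0.4/m$ of $z_l$, and $\zeta_l=0$ beyond distance $0.6/m$. Its derivatives of order $q$ can be taken to be $O(m^q)$. With independent fair signs $\sigma$, define
\[
\phi_j(y)=\sum_{l_1,\dots,l_j}\sigma_{l_1,\dots,l_j}\prod_{i\le j}\zeta_{l_i}(y_i),\qquad 0\le j\le d .
\]
Then $\phi_j(y)=\sum_l\zeta_l(y_j)\phi^{l}(y)$, where the $\phi^l$ are independent copies of $\phi_{j-1}$. The difference $\psi_{jl}=\phi_j-\phi^l$ is bounded by $2$ and vanishes when $|y_j-z_l|\le0.4/m$. It is therefore a sum $\psi_{jl}^++\psi_{jl}^-$ of smooth functions supported above and below this slab.

Fix $j$, $l$, and the signs. Let $\chi$ be a smooth nondecreasing function that equals $0$ up to $z_l+0.1/m$ and equals $1$ from $z_l+0.4/m$, again with derivatives $O(m^q)$. Put
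\[
h_\pm(y)=\lambda\Bigl(\tfrac38\chi(y_j)\pm\tfrac1{16}\psi_{jl}^+(y)\Bigr),\qquad
\lambda=cm^{-\beta},\qquad a=\frac{\lambda}{256d}.
\]
Up to $z_l+0.4/m$, the function $h_\pm$ depends only on $y_j$ and increases from $0$ to $3\lambda/8$. Beyond that point it is at least $\lambda/4$. So $\{h_\pm\ge a\}$ is a side of a single-covariate threshold. For small $c$, all the CATEs used in Lemma~\ref{lem:tests} belong to $\calH^\beta$. Since $\lambda\psi_{jl}^+=8(h_+-h_-)$, that lemma gives
\begin{equation}\label{eq:smoothleak}
\Pr\Bigl(|X^{(j)}-z_l|\le\frac{0.1}m,\ |S(\psi_{jl}^+)|>\frac1{8d}\Bigr)\le\frac{C\calR}\lambda ,
\end{equation}
where $X^{(j)}$ is the $j$th coordinate of $X$. The same bound holds for $\psi_{jl}^-$.

Let $G$ be the event that every coordinate $X^{(j)}$ is within $0.1/m$ of some $z_{l(j)}$. Then $\Pr(G)=5^{-d}$. On $G$, put $\zeta_X(y)=\prod_j\zeta_{l(j)}(y_j)$, and let $n_X$ count the sample points in the support of $\zeta_X$. Thus $E[n_X\mid X]\le Cn/m^d$.

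Define $u_j$ as in Lemma~\ref{lem:hybrid}. On $G\cap\{\eta<\infty\}$, we have $u_0=1$. Also, $\phi_d(X)S(\phi_d)$ is $S(\zeta_X)$ plus a symmetric variable, so $u_d\le|S(\zeta_X)|\le\eta\sqrt{n_X}$. The argument for \eqref{eq:step} shows that, on $G$ and for $0<t\le1$,
\[
1\le\one\{\eta>t\}+t\sqrt{n_X}+\sum_{j=1}^dE\bigl[\min\{2,|S(\psi_{j\,l(j)})|\}\mid\omega\bigr].
\]
Take $t=c\sqrt{m^d/n}$ with $c$ small, and integrate over $G$. By Lemma~\ref{lem:tests}(a) and by \eqref{eq:smoothleak}, summed over $j$ and $l$,
\[
\Pr(G)\le\frac{C\calR}t+\frac{\Pr(G)}4+\frac{\Pr(G)}4+\frac{Cm\calR}\lambda .
\]
Hence $\calR\ge c\min\{\sqrt{m^d/n},\,m^{-\beta-1}\}$, which is the claim.
\end{proof}

\subsection{Series regression with many covariates}
When $d$ is comparable to $\log n$, the logarithmic factors above matter. For least squares on a fixed set of regressors, a different argument avoids them and applies even with unlimited data.

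Let $\calF\subset L^2(P)$ be a $K$-dimensional linear space containing the constants, and let $Q$ be the orthogonal projection onto it. The population plug-in policy is $\one\{Q\tau\ge0\}$. In this subsection, we normalize the CATE by $\int\tau^2dP\le1$ instead of by a uniform bound. Norms and distances of functions are those of $L^2(P)$.

\begin{theorem}\label{thm:series}
Let $0<\varepsilon\le1/40$. Suppose that $\one\{Q\tau\ge0\}$ has regret at most $\varepsilon$ relative to $\Pi$ whenever $\|\tau\|\le1$. Then, for every finitely supported $\mu$ on $\Pi$,
\[
K\ge\frac1{2\sup_xP\bigl(B_\mu(x,800\varepsilon^2)\bigr)} .
\]
In particular, suppose that $P$ is standard Gaussian on $\bbR^d$ or uniform on $\{-1,1\}^d$, and that $\Pi$ contains the rules $\one\{x_j\ge0\}$. Then regret at most $1/60$ requires $K\ge e^{d/8}/2$.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:close}
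\dist(\pi,\calF)\le\varepsilon\quad(\pi\in\Pi),\qquad
\dist(\one\{f\ge0\},\calF)\le\varepsilon\quad(f\in\calF).
\end{equation}
We may assume that the distance in question is positive. Let $u$ be the residual of the indicator after projection onto $\calF$, scaled to have unit norm. For the first claim, take $\tau=(1-\theta)u-\theta$ with $0<\theta<1$. The plug-in policy treats nobody, while $W(\pi)\to\dist(\pi,\calF)$ as $\theta\downarrow0$. For the second, take $\tau=-(1-\theta)u+\theta f/\|f\|$. The plug-in policy is $\one\{f\ge0\}$, and its welfare tends to $-\dist(\one\{f\ge0\},\calF)$, whereas $W(0)=0$. This proves \eqref{eq:close}.

Let $\varphi(x)\in\bbR^K$ list an orthonormal basis of $\calF$. It is nonzero almost everywhere because $1\in\calF$. For a standard Gaussian vector $Z$, put $g_Z=2\cdot\one\{Z^\top\varphi\ge0\}-1$. Fix $\pi\in\Pi$ and put $g=2\pi-1$. By \eqref{eq:close}, some $f\in\calF$ satisfies $\|g+g_Z-f\|\le4\varepsilon$. Now
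\[
g\,g_Z=2\cdot\one\{g+g_Z\ge1\}+2\cdot\one\{g+g_Z\le-1\}-1 .
\]
Replacing $g+g_Z$ by $f$ changes either indicator only where $|g+g_Z-f|\ge1$, and thus by at most $4\varepsilon$ in norm. Each new indicator is within $\varepsilon$ of $\calF$ by \eqref{eq:close}. Hence $\dist(g\,g_Z,\calF)\le20\varepsilon$, and
\begin{equation}\label{eq:product}
\|Q(g\,g_Z)\|^2\ge1-400\varepsilon^2 .
\end{equation}

Let $X,X'$ be independent with distribution $P$. For any $h\in L^2(P)$,
\[
\|Qh\|^2=E[h(X)h(X')\,\varphi(X)^\top\varphi(X')].
\]
The classical arcsine formula for Gaussian signs gives $E[g_Z(x)g_Z(x')]=(2/\pi_0)\arcsin t(x,x')$. Here $\pi_0=3.14\ldots$, and $t(x,x')$ is the cosine of the angle between $\varphi(x)$ and $\varphi(x')$. The kernel
\[
H(x,x')=\varphi(x)^\top\varphi(x')\,E[g_Z(x)g_Z(x')]
\]
is therefore a product of two factors with the same sign, and $0\le H(x,x')\le|\varphi(x)||\varphi(x')|$.

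We have $E[H(X,X')]=E\|Qg_Z\|^2\le1$. Averaging \eqref{eq:product} over $Z$ and over $\pi\sim\mu$ gives
\[
E\bigl[H(X,X')\,(1-2\rho_\mu(X,X'))\bigr]\ge1-400\varepsilon^2 .
\]
Consequently, $E[H]\ge3/4$ and $E[H\rho_\mu]\le200\varepsilon^2$. By Markov's inequality and symmetry,
\[
\frac12\le E\bigl[H\,\one\{\rho_\mu\le800\varepsilon^2\}\bigr]
\le E\bigl[|\varphi(X)|^2\,\one\{\rho_\mu\le800\varepsilon^2\}\bigr]
\le K\sup_xP\bigl(B_\mu(x,800\varepsilon^2)\bigr).
\]
For the last statement, take $\mu$ uniform on the $d$ rules. The signs of the coordinates are independent and fair, so \eqref{eq:hamming} applies, and $800/60^2<1/4$.
\end{proof}

\section{Conclusion}
EWM can be written as least squares, but its statistical guarantee does not pass to regressions that are linear in the outcomes. For those regressions, the policy class acts as a metric on the covariates, and the regret is the nonparametric rate of that metric. Negative weights, global features, and knowledge that the first-best policy belongs to the class improve on randomized stratification by at most logarithmic factors. The nonlinearity created by the constraint $g=2\pi-1$ in the equivalence of \citet{Kato25} is therefore essential.

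Our lower bounds do not cover methods that select variables, splits, or tuning parameters from the outcomes. No lower bound of this kind can cover all such methods, since they include EWM. It remains open how much outcome-dependent selection is needed to recover the root-$n$ rate. Also open are the exact logarithmic factor in Theorem~\ref{thm:main} and the exact rate in Theorem~\ref{thm:holder} for $\beta>1$.

\begin{thebibliography}{99}
\bibitem[Athey and Wager(2021)]{AW21}
S.~Athey and S.~Wager. Policy learning with observational data. \emph{Econometrica}, 89:133--161, 2021.

\bibitem[Audibert and Tsybakov(2007)]{AT07}
J.-Y.~Audibert and A.~B.~Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35:608--633, 2007.

\bibitem[Ben-David et~al.(2002)]{BES02}
S.~Ben-David, N.~Eiron, and H.~U.~Simon. Limitations of learning via embeddings in Euclidean half spaces. \emph{Journal of Machine Learning Research}, 3:441--461, 2002.

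\bibitem[Chazelle and Welzl(1989)]{CW89}
B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete \& Computational Geometry}, 4:467--489, 1989.

\bibitem[Donoho and Johnstone(1998)]{DJ98}
D.~L.~Donoho and I.~M.~Johnstone. Minimax estimation via wavelet shrinkage. \emph{Annals of Statistics}, 26:879--921, 1998.

\bibitem[Ga{\"\i}ffas(2005)]{Gaiffas05}
S.~Ga{\"\i}ffas. Convergence rates for pointwise curve estimation with a degenerate design. \emph{Mathematical Methods of Statistics}, 14:1--27, 2005.

\bibitem[Goldwasser and Micali(1984)]{GM84}
S.~Goldwasser and S.~Micali. Probabilistic encryption. \emph{Journal of Computer and System Sciences}, 28:270--299, 1984.

\bibitem[Haussler et~al.(1994)]{HLW94}
D.~Haussler, N.~Littlestone, and M.~K.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115:248--292, 1994.

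\bibitem[Hayakawa and Suzuki(2020)]{HS20}
S.~Hayakawa and T.~Suzuki. On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. \emph{Neural Networks}, 123:343--361, 2020.

\bibitem[Hirano and Porter(2009)]{HP09}
K.~Hirano and J.~R.~Porter. Asymptotics for statistical treatment rules. \emph{Econometrica}, 77:1683--1701, 2009.

\bibitem[Kamath et~al.(2020)]{KMS20}
P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Kato(2025)]{Kato25}
M.~Kato. Bridging the gap between empirical welfare maximization and conditional average treatment effect estimation in policy learning. arXiv preprint, October 2025.

\bibitem[Kitagawa and Tetenov(2018)]{KT18}
T.~Kitagawa and A.~Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86:591--616, 2018.

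\bibitem[Kitagawa et~al.(2021)]{KST21}
T.~Kitagawa, S.~Sakaguchi, and A.~Tetenov. Constrained classification and policy learning. arXiv:2106.12886, 2021; revised 2026.

\bibitem[Korostelev and Tsybakov(1993)]{KorT93}
A.~P.~Korostelev and A.~B.~Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.

\bibitem[Linial et~al.(1993)]{LMN93}
N.~Linial, Y.~Mansour, and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{Journal of the ACM}, 40:607--620, 1993.

\bibitem[Manski(2004)]{Manski04}
C.~F.~Manski. Statistical treatment rules for heterogeneous populations. \emph{Econometrica}, 72:1221--1246, 2004.

\bibitem[Mettu and Plaxton(2003)]{MP03}
R.~R.~Mettu and C.~G.~Plaxton. The online median problem. \emph{SIAM Journal on Computing}, 32:816--832, 2003.

\bibitem[Yang(1999)]{Yang99}
Y.~Yang. Minimax nonparametric classification---Part I: Rates of convergence. \emph{IEEE Transactions on Information Theory}, 45:2271--2284, 1999.
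\end{thebibliography}

\end{document}
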